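\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\hl}{\hat\ell}
\newcommand{\hL}{\widehat L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bandix}{\textsc{Band-IX}}

\title{The minimax regret of bandit problems\\ with directed side observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, the minimax regret of adversarial bandits and combinatorial semi-bandits whose side observations follow directed graphs. For $d$ arms, independence number $\alpha$ and a long horizon $T$, it is $\Theta(\sqrt{\alpha T}\log(ed/\alpha))$. Directed graphs are therefore strictly harder than undirected ones, which answers a question of Eldowa et al. For shorter horizons the rate is smaller, and we identify it for every $T$ and every action size. A single algorithm attains all of these rates. It uses implicit exploration with a separate learning rate for each scale of probability, has no parameter to tune, and sees each graph only after acting. The matching lower bound holds for a fixed graph that the learner knows in advance.
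\end{abstract}

\section{Introduction}

A newsstand decides every morning how many copies of a paper to stock. In the evening it knows its sales, so it can work out the profit that any \emph{smaller} order would have made. If it sold out, it cannot do the same for larger orders. Of any two decisions, one reveals the outcome of the other, but the converse may fail. Is such one-sided feedback as good as full information? We show that for general losses it is not: with $d$ decisions and a long horizon $T$, the optimal regret is of order $\sqrt T\log d$, against $\sqrt{T\log d}$ under full information.

This feedback pattern is an instance of the side-observation model of Mannor and Shamir~\cite{MS11}. We study the model in the general form given by Koc\'ak, Neu, Valko and Munos~\cite{KNVM14}. In each round the learner selects at most $m$ out of $d$ components and pays the sum of their losses. A directed graph chosen by the environment determines which other losses the selected components reveal. The difficulty of the problem is governed by the \emph{independence number} $\alpha$ of the graph, the largest number of nodes with no edge between them in either direction. When the graph changes over time, we write $\bar\alpha$ for the average independence number.

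For $m=1$, Alon et al.~\cite{ACGM13} showed that the regret on directed graphs is $\sqrt{\alpha T}$ up to logarithmic factors. Koc\'ak et al.~\cite{KNVM14} introduced \emph{implicit exploration} (IX) to obtain this without seeing the graphs beforehand. Their algorithm \textsc{Exp3-IX} has regret $O(\sqrt{(d+\bar\alpha T\log(dT))\log d})$. Regularization by Tsallis entropy later gave $O(\sqrt{\alpha T\log^3d})$ \cite{ZL19} and then $O(\sqrt{\alpha T}\log d)$ \cite{DWZ23}. For \emph{undirected} graphs, Eldowa et al.~\cite{EECC23} proved the bound $O(\sqrt{\alpha T\log(ed/\alpha)})$, and Chen, He and Zhang~\cite{CHZ24} matched it from below for large $T$. To our knowledge, theirs is also the best previous lower bound for directed graphs. Eldowa et al.\ left open whether their result extends to the directed case, where the Tsallis analysis loses another logarithm (see their Appendix~F). Rates for individual graphs~\cite{KC23} and small-loss bounds~\cite{ZZLM26} are known up to logarithmic factors, so they do not decide this question.

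For $m>1$, the algorithm \textsc{FPL-IX} of \cite{KNVM14} has regret $\tilde O(m^{3/2}\sqrt{\bar\alpha T})$ when it is given approximations of the independence numbers. Wen~\cite{Wen25} showed that the worst case over action sets is $\tilde\Theta(m\sqrt{\alpha T})$ when $m\alpha\le d$, and that the set of all $m$-subsets is easier than this worst case. The logarithmic factors hidden in these upper bounds grow with both $d$ and $T$.

This paper closes the gaps between the upper and lower bounds. For real $1\le a\le n$ and integer $T\ge1$, define
\begin{equation}\label{eq:rate}
H=\log\frac{en}{a},\qquad
\Lambda=\min\Big\{H,\;1+\log_+\frac{T}{aH}\Big\},\qquad
\rho(n,a,T)=\min\big\{T,\sqrt{aTH\Lambda}\big\},
\end{equation}
where $\log_+=\max\{0,\log\}$. We prove that for all $d\ge2m$, all $\alpha\in[d]$ and all $T$, the minimax regret, in the worst case over action sets and graphs, is
\[
\Theta\big(m\,\rho(d/m,\ \min\{\alpha,d/m\},\ T)\big).
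\]
The upper bound (Corollary~\ref{cor:upper}) is attained by a new algorithm, \bandix, with $\bar\alpha$ in place of $\alpha$. It needs no knowledge of $T$ or of the independence numbers, and it never restarts. It improves both regret bounds of \cite{KNVM14}, and its logarithmic factors stay bounded as $T\to\infty$ for every $m$. For $m=1$ it also improves on the later work whenever $d/\alpha$ is superpolynomial in $T$. For instance, if $\alpha=1$ and $\log d=\sqrt T$, all the directed upper bounds above are vacuous, while ours is $O(T^{3/4}\sqrt{\log T})$.

For $m=1$ and long horizons the rate is $\sqrt{\alpha T}\log(ed/\alpha)$. This is the order that the Tsallis analysis gives, and our contribution in this regime is the lower bound (Corollary~\ref{cor:lower}). It shows that no algorithm can avoid the additional logarithm.

Our upper bound uses the graphs only through the following fact, which bounds the total weight of the poorly observed nodes. It replaces Lemma~1 of \cite{KNVM14} and, unlike that lemma, does not involve $d$. Appendix~\ref{app:graph} derives it from the classical argument of Motzkin and Straus~\cite{MoS65}. An undirected counterpart appears in the work of Lykouris et al.~\cite{LST18}.

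\begin{lemma}\label{lem:graph}
Let $G$ be a directed graph with all self-loops and independence number $\alpha$. Give its nodes weights $x_i\ge0$, and let $P_i=\sum_{j:\,j\to i}x_j$. Then for every $s\ge0$,
\[
\sum_{i:\,P_i\le s}x_i\le2\alpha s .
\]
\end{lemma}

\section{Bandit and semi-bandit problems with side observations}

The learner has a nonempty action set $\Sw\subseteq\{0,1\}^d$ with $\|v\|_1\le m$ for all $v\in\Sw$, where $m\in[d]$. The multi-armed bandit is the case where $\Sw$ consists of the $d$ unit vectors. In round $t$, the environment picks a loss vector $\ell_t\in[0,1]^d$ and a directed graph $G_t$ on $[d]$ containing all self-loops. Both may depend on the earlier rounds. Without seeing them, the learner draws $V_t\in\Sw$ and pays $V_t^\top\ell_t$. Let $O_{t,i}$ be the indicator that some $j$ with $V_{t,j}=1$ has an edge $j\to i$ in $G_t$. The learner then observes $G_t$ and every $\ell_{t,i}$ with $O_{t,i}=1$. As in \cite{KNVM14}, the regret is
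\[
R_T=\max_{v\in\Sw}\E\Big[\sum_{t=1}^T(V_t-v)^\top\ell_t\Big].
\]
Let $\E_t$ denote expectation given the earlier rounds and $(\ell_t,G_t)$, and let $\alpha_t$ be the independence number of $G_t$. Throughout this section,
\[
q_{t,i}=\E_t[V_{t,i}],\quad o_{t,i}=\E_t[O_{t,i}],\quad
\bar\alpha=\frac1T\sum_{t=1}^T\E[\alpha_t],\quad n=\frac dm,\quad a=\min\{\bar\alpha,n\}.
\]
The self-loops ensure that $o_{t,i}\ge q_{t,i}$.

\subsection{Implicit exploration at every scale}

An algorithm based on Tsallis entropy has to choose its exponent according to $\bar\alpha$, which is unknown and drifts as $T$ grows. We avoid this choice by learning the shape of the regularizer. For $k=0,1,2,\dots$, let
\[
\phi_k(z)=\int_0^z(1-2^ky)_+\,dy,\qquad
\Phi_k(x)=\sum_{i=1}^d\phi_k(x_i),\qquad
D_k=m\min\{1,n2^{-k}\}.
\]
The function $\phi_k$ is concave and has second derivative $-2^k$ on $(0,2^{-k})$. Since $0\le\phi_k(z)\le\min\{z,2^{-k}\}$, we have $0\le\Phi_k\le D_k$ on the convex hull of $\Sw$.

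The algorithm keeps a weight $w_{t,k}\ge0$ for each scale $k$. With $\hL_{t-1}=\sum_{s<t}\hl_s$ denoting the sum of the loss estimates defined below, it approximately minimizes the convex function
\[
F_t(x)=x^\top\hL_{t-1}-\sum_kw_{t,k}\Phi_k(x).
\]
Precisely, it draws $V_t$ from any distribution on $\Sw$ whose mean $q_t$ satisfies
\begin{equation}\label{eq:gap}
\max_{v\in\Sw}\nabla F_t(q_t)^\top(q_t-v)\le m/\sqrt t .
\end{equation}
An exact minimizer over the convex hull of $\Sw$ always qualifies.

Next, the components are sorted into \emph{bands}. Let $B_{t,k}=\{i:2^{-k-1}<q_{t,i}\le2^{-k}\}$ if $2^k\le n\sqrt t$, and $B_{t,k}=\emptyset$ otherwise. A component outside all bands gets $\hl_{t,i}=0$, and a component $i\in B_{t,k}$ gets
\begin{equation}\label{eq:est}
\hl_{t,i}=\frac{w_{t,k}}{1+w_{t,k}\,o_{t,i}}\,O_{t,i}\,\ell_{t,i}.
\end{equation}
This is the IX estimate of \cite{KNVM14} with exploration parameter $1/w_{t,k}$. Taking expectations shows that for $i\in B_{t,k}$,
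\begin{equation}\label{eq:prop}
\hl_{t,i}\ge0,\qquad
0\le\ell_{t,i}-\E_t[\hl_{t,i}]\le\frac1{1+w_{t,k}o_{t,i}},\qquad
\E_t[\hl_{t,i}^2]\le\frac{w_{t,k}}{1+w_{t,k}o_{t,i}} .
\end{equation}
Hence the bias and the variance of band $k$ are both controlled by the value at $u=w_{t,k}$ of
\[
Q_{t,k}(u)=\sum_{i\in B_{t,k}}\frac{q_{t,i}}{1+u\,o_{t,i}}\ \in[0,D_k].
\]
We raise each weight so that the added regularization costs at most this value. The rule is that of AdaHedge~\cite{REGK14}, applied separately to each band, much as AdaGrad~\cite{DHS11} treats each coordinate separately. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{\bandix}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} action set $\Sw$. Set $w_{1,k}=0$ for all $k\ge0$.
\FOR{$t=1,2,\dots$}
\STATE Find a distribution on $\Sw$ whose mean $q_t$ satisfies \eqref{eq:gap}, and draw $V_t$ from it
\STATE Observe $G_t$ and the revealed losses, and compute $o_{t,i}$ for all $i$
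\STATE Form the bands $B_{t,k}$ and the estimates \eqref{eq:est}
\STATE $w_{t+1,k}\gets w_{t,k}+Q_{t,k}(w_{t,k})/D_k$ for all $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Only the scales with $2^k\le n\sqrt t$ have nonzero weight in round $t$, and $w_{t,k}\le t$. In the multi-armed case, $F_t$ is separable and piecewise quadratic on the simplex, so a search over one Lagrange multiplier minimizes it in $\tilde O(d)$ arithmetic operations. For general $\Sw$, a linear optimization oracle suffices. Indeed, for a convex function with $L$-Lipschitz gradient on a convex set of diameter $\Delta$, one of the first $K\ge2$ Frank--Wolfe iterates makes the left side of \eqref{eq:gap} at most $7L\Delta^2/K$ \cite[Theorem~2]{Jag13}. Here $L\le2nt^{3/2}$ and $\Delta^2\le2m$, so $O(nt^2)$ oracle calls are enough. The iterate is an explicit mixture of actions, from which $o_{t,i}$ can be computed exactly. This cost is polynomial, though higher than that of \textsc{FPL-IX}.

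\subsection{Performance guarantees for \bandix}

Our first theorem says that \bandix\ does about as well as any fixed choice of the weights. Its full proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For every $T$ and all real numbers $u_0,u_1,\ldots\ge0$, the regret of \bandix\ satisfies
\[
R_T\le3\sum_{k\ge0}\Big(D_k(u_k+1)+\E\sum_{t=1}^TQ_{t,k}(u_k)\Big)+4m\sqrt T .
\]
\end{theorem}

\begin{proof}[Proof sketch]
In round $t$, band $k$ contributes to the regret through the bias of its estimates, their variance, and the growth of its weight. Each contribution is at most $Q_{t,k}(w_{t,k})$, and these terms sum over $t$ to $D_kw_{T+1,k}$. A weight grows by at most one per round, and after it passes $u_k$ its increments are at most $Q_{t,k}(u_k)/D_k$.
\end{proof}

To bound the terms $Q_{t,k}$, we use Lemma~\ref{lem:graph} to compare the rescaled observation probabilities $2a\,o_{t,i}$ with a uniform random variable.

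\begin{lemma}\label{lem:uniform}
For every nonincreasing function $f:[0,\infty)\to[0,\infty)$,
\[
\E\sum_{t=1}^T\sum_{i=1}^dq_{t,i}\,f(2a\,o_{t,i})\le mT\int_0^1f(z)\,dz .
\]
\end{lemma}

We now take $u_k$ proportional to $2^{k/(2H)}$. This imitates the Tsallis regularizer of \cite{EECC23}, but the choice is made only in the analysis. The result is our main upper bound, proved together with Lemma~\ref{lem:uniform} in Appendix~\ref{app:cor1}.

\begin{corollary}\label{cor:upper}
For every action set, every environment and every $T$, the regret of \bandix\ satisfies
\[
R_T\le55\,m\,\rho(n,a,T).
\]
In particular, $R_T\le55\,m\sqrt{aT}\log(en/a)$. If all the graphs are undirected, the same algorithm satisfies $R_T\le55\,m\sqrt{aT\log(en/a)}$.
\end{corollary}

For $m=1$, the last statement recovers the rate of \cite{EECC23} without a doubling trick. Appendix~\ref{app:loops} extends the directed bound for multi-armed bandits to strongly observable graphs~\cite{ACDK15}, where some self-loops may be missing.

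\section{Lower bounds for directed observation systems}

We now show that Corollary~\ref{cor:upper} is tight. The core of the argument concerns the multi-armed case, where we write $I_t$ for the arm played in round $t$. A \emph{chain} is a linearly ordered set of arms in which every arm reveals itself and all later arms, as in the newsstand example. A disjoint union of $A$ chains has independence number $A$.

\subsection{Hiding an arm ahead of a moving front}

The standard construction gives one hidden arm a small advantage that is constant over time. In ours, both the advantage and the price of observing it change over time.

Cut the beginning of each chain into $J$ consecutive \emph{cells} of $M$ arms, numbered $1,\dots,J$. Call the remaining arms \emph{neutral}. Let $\tau=\lfloor T/J\rfloor$, and picture a front that stands at cell $\lceil t/\tau\rceil$ in round $t$. For $t\le J\tau$, the closeness of cell $j$ to the front is
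\[
h_{t,j}=\frac1{1+(j-\lceil t/\tau\rceil)_+}.
\]
Fix $\eps\in(0,1/4]$. We use the following distributions over loss sequences. In each of them the losses are independent, and neutral arms always have loss $1/2$.
\begin{itemize}
\item Under $\PP_0$, in rounds $t\le J\tau$, each arm in cell $j$ of any chain has a Bernoulli loss with mean $\frac12+\eps h_{t,j}$. Afterwards all losses equal $1/2$.
\item Let $i$ be an arm in cell $j$ of some chain. Up to round $j\tau$, the distribution $\PP_i$ is the same as $\PP_0$, except that arm $i$ has mean $\frac12-\eps h_{t,j}$. Afterwards all losses equal $1/2$.
\end{itemize}
The extra logarithm comes from comparing two sums. As the front approaches, the hidden arm gains a total advantage of $\eps\tau(1+\frac12+\dots+\frac1j)$, a harmonic sum. Information, however, is quadratic in the advantage. Playing at distance $l$ from the front costs about $\eps/l$, and the information it gives about all later cells together is only of order $\eps^2\sum_{l'\ge l}1/l'^2\le2\eps^2/l$. So each unit of information costs regret of order $1/\eps$, wherever the learner plays.

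\subsection{Performance limits for any learner}

\begin{theorem}\label{thm:lower}
Let $A\ge1$, $M\ge2$ and $1\le J\le T$ be integers. Consider the multi-armed bandit whose graph in every round is a fixed disjoint union of $A$ chains, each with more than $JM$ arms. For every learner, even one that knows the graph and $T$, the supremum of $R_T$ over deterministic loss sequences is at least
\[
\frac1{256}\min\Big\{\frac TJ,\ \sqrt{A\,T\,\log(1+M/256)\,\log(eJ)}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
If the regret under $\PP_0$ is small, then the learner gathers little information about some cell in the second half of some chain. A truncated second-moment argument shows that it then cannot locate a good arm hidden among the $M$ arms of this cell. It therefore misses a constant fraction of that arm's advantage.
\end{proof}

The full proof is in Appendix~\ref{app:lower}. Comparing a null instance with a mixture of alternatives is a standard method, and Chen et al.~\cite{CHZ24} used it to obtain the factor $\log M$ for unions of cliques. The moving front, which supplies the factor $\log(eJ)$, is the new ingredient. Appendix~\ref{app:cor2} chooses $J$ and $M$ and replaces each arm by $m$ copies, with the following result.

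\begin{corollary}\label{cor:lower}
Let $d\ge2m$ and $\alpha\in[d]$, and put $n=d/m$ and $a=\min\{\alpha,n\}$. There are an action set with $m$ components per action and a fixed graph with independence number $\alpha$ such that, for every $T$ and every learner, some deterministic loss sequence gives
\[
R_T\ge m\,\rho(n,a,T)/50000 .
\]
\end{corollary}

\paragraph{Conclusion}
Corollaries~\ref{cor:upper} and~\ref{cor:lower} determine the minimax regret in the model of \cite{KNVM14} as a function of $d$, $m$, $\alpha$ and $T$. In the worst case, a fixed known graph is as hard as changing graphs that are revealed after the action, and directed graphs cost a factor of order $\sqrt\Lambda$ beyond the undirected bound. We have not optimized the constants. A characterization up to constants for each individual graph and action set remains open.

\appendix

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

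Let $U=\{i:P_i\le s\}$ and $X=\sum_{i\in U}x_i$, and assume $X>0$. For $y\in[0,\infty)^U$, let $\Gamma(y)$ be the sum of $y_iy_j$ over all ordered pairs $(i,j)\in U^2$ with $i\to j$ or $j\to i$. This includes the pairs with $i=j$.

Among the minimizers of $\Gamma$ subject to $\sum_iy_i=X$, take one with smallest support. Suppose that its support contains adjacent nodes $i\ne j$. The function $z\mapsto\Gamma(y+z(e_i-e_j))$ is affine, because its quadratic coefficient is $1+1-2=0$. We can therefore move all the weight of one node to the other without increasing $\Gamma$, which contradicts the choice of $y$. So the support is an independent set, and Cauchy--Schwarz gives $\Gamma(y)=\sum_iy_i^2\ge X^2/\alpha$. Consequently
\[
\frac{X^2}{\alpha}\le\Gamma(x|_U)\le2\sum_{i\in U}x_iP_i\le2sX ,
\]
and $X\le2\alpha s$. \qed

\section{Full proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $g_t=\sum_kQ_{t,k}(w_{t,k})$. Fix a round $t$ and a point $y$ in the convex hull of $\Sw$, and put $z_i=(q_{t,i}-y_i)_+$.

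Each function $-\phi_k$ is convex and continuously differentiable, and equals $-z+2^{k-1}z^2$ on $[0,2^{-k}]$. If $i\in B_{t,k}$ and $z_i>0$, then both $y_i$ and $q_{t,i}$ lie in this interval. Expand $F_t$ around $q_t$, keep these quadratic remainders, and drop the other remainders, which are nonnegative. Together with \eqref{eq:gap}, this gives
\[
F_t(y)\ge F_t(q_t)-\frac m{\sqrt t}+\sum_k\sum_{i\in B_{t,k}}w_{t,k}2^{k-1}z_i^2 .
\]
Since $\hl_t\ge0$ and $(w_{t+1,k}-w_{t,k})\Phi_k(y)\le Q_{t,k}(w_{t,k})$, we also have
\[
F_{t+1}(y)\ge F_t(y)+y^\top\hl_t-g_t\ge F_t(y)+q_t^\top\hl_t-\sum_i\hl_{t,i}z_i-g_t .
\]
The estimate $\hl_{t,i}$ vanishes unless $i\in B_{t,k}$ for some $k$ with $w_{t,k}>0$. In that case, maximizing over $z_i$ yields
\[
\hl_{t,i}z_i-w_{t,k}2^{k-1}z_i^2\le\frac{\hl_{t,i}^2}{2^{k+1}w_{t,k}}\le\frac{q_{t,i}\hl_{t,i}^2}{w_{t,k}} .
\]
Let $\xi_t$ be the sum of the right side over all such $i$. The three displays combine into
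\[
q_t^\top\hl_t\le F_{t+1}(y)-F_t(q_t)+\xi_t+g_t+m/\sqrt t .
\]
Fix $v\in\Sw$. Apply this inequality with $y=q_{t+1}$ for $t<T$ and with $y=v$ for $t=T$, and sum. As $F_1\equiv0$ and $F_{T+1}(v)\le v^\top\hL_T$, we obtain
\begin{equation}\label{eq:ftrl}
\sum_{t=1}^T(q_t-v)^\top\hl_t\le\sum_{t=1}^T\big(\xi_t+g_t+m/\sqrt t\big).
\end{equation}

By \eqref{eq:prop}, we have $\E_t[\xi_t]\le g_t$ and $\E_t[v^\top\hl_t]\le v^\top\ell_t$. A component outside all bands has $q_{t,i}<1/(n\sqrt t)$, so such components have total weight at most $m/\sqrt t$. The bias bound in \eqref{eq:prop} then gives
\[
\E_t[V_t^\top\ell_t]=q_t^\top\ell_t\le\E_t[q_t^\top\hl_t]+g_t+m/\sqrt t .
\]
Taking expectations in \eqref{eq:ftrl}, and using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and the update rule, we get
\begin{equation}\label{eq:weights}
R_T\le3\,\E\sum_{t=1}^Tg_t+4m\sqrt T=3\,\E\sum_kD_kw_{T+1,k}+4m\sqrt T .
\end{equation}

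Finally, fix $k$ and let $s\le T$ be the last round with $w_{s,k}\le u_k$. It exists because $w_{1,k}=0$. Since $Q_{s,k}\le D_k$, we have $w_{s+1,k}\le u_k+1$. For $s<t\le T$ we have $Q_{t,k}(w_{t,k})\le Q_{t,k}(u_k)$, because $Q_{t,k}$ is nonincreasing. Hence
\[
D_kw_{T+1,k}\le D_k(u_k+1)+\sum_{t=1}^TQ_{t,k}(u_k),
\]
and the theorem follows from \eqref{eq:weights}. \qed

\section{Proofs of Lemma~\ref{lem:uniform} and Corollary~\ref{cor:upper}}\label{app:cor1}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
As observed in \cite{KNVM14}, we have $\sum_{j\to i}V_{t,j}\le mO_{t,i}$, and so $\sum_{j\to i}q_{t,j}\le m\,o_{t,i}$. Lemma~\ref{lem:graph} and the inequality $q_{t,i}\le o_{t,i}$ now give, for all $s\ge0$,
\begin{equation}\label{eq:mass}
\sum_{i:\,o_{t,i}\le s}q_{t,i}\le\min\{m,\ 2m\alpha_ts,\ ds\}.
\end{equation}
Define a measure on $[0,\infty)$ by $\mu(C)=\frac1{mT}\E\sum_{t,i}q_{t,i}\one\{2a\,o_{t,i}\in C\}$. Averaging \eqref{eq:mass} with $s=z/(2a)$ shows that $\mu([0,z])\le\min\{1,z\}$. For each $y\ge0$, the set $\{f>y\}$ is empty or an interval starting at $0$. Its $\mu$-measure is therefore at most the length of $\{f>y\}\cap[0,1]$. Integrating over $y$ gives $\int f\,d\mu\le\int_0^1f(z)\,dz$.
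\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Write $\rho=\rho(n,a,T)$ and $r=T/(aH)$. If $r\le1$, the trivial bound $R_T\le mT$ proves all the claims. So let $r>1$. Then $\Lambda\le1+\log r\le r$, and hence $\rho=\sqrt{aTH\Lambda}$. Set
\[
b=\frac1{2H}\le\frac12,\qquad\theta=\sqrt{r\Lambda/12}\le r,\qquad u_k=2a\theta\,(2^k/a)^b .
\]

If $i\in B_{t,k}$, then $o_{t,i}\ge q_{t,i}>2^{-k-1}$, which implies $u_ko_{t,i}\ge\theta(2a\,o_{t,i})^{1-b}$. By Lemma~\ref{lem:uniform},
\begin{equation}\label{eq:stab}
\E\sum_{t,k}Q_{t,k}(u_k)\le mT\int_0^1\frac{dz}{1+\theta z^{1-b}}
\le\frac{mT}\theta\min\Big\{\frac1b,\ \log(1+\theta)\Big\}\le\frac{2mT\Lambda}\theta .
\end{equation}
The two bounds on the integral follow from dropping the $1$ in the denominator and from $z^{1-b}\ge z$, respectively. The last step uses $\log(1+\theta)\le1+\log r$.

Next, $(n/a)^b\le\sqrt e$, and concavity gives $1-2^{-b}\ge(2-\sqrt2)b$. Summing two geometric series, each with ratio at most $2^{-b}$, we find
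\[
\sum_kD_ku_k=2am\theta\Big(\frac na\Big)^b\sum_k\min\Big\{\Big(\frac{2^k}n\Big)^b,\Big(\frac n{2^k}\Big)^{1-b}\Big\}
\le\frac{4\sqrt e\,am\theta}{1-2^{-b}}\le24\,am\theta H .
\]
By the choice of $\theta$, this bound and \eqref{eq:stab} add up to $8\sqrt3\,m\rho\le14m\rho$.

Since $x\log(en/x)$ is increasing on $[1,n]$, we have $\log(en)\le aH\le\rho$. Therefore $\sum_kD_k\le m(\log_2n+3)\le3m\rho$. Also $\sqrt T\le\rho$. Theorem~\ref{thm:upper} now gives $R_T\le(3\cdot17+4)m\rho=55m\rho$.

For undirected graphs we use Lemma~3 of \cite{MS11}. In the notation of Lemma~\ref{lem:graph}, it states that $\sum_{i:\,x_i>0}x_i/P_i\le\alpha$. It follows that $\sum_{i:\,q_{t,i}>0}q_{t,i}/o_{t,i}\le m\min\{\alpha_t,n\}$, so $\int z^{-1}d\mu\le1$. Since $\mu$ has total mass at most one, H\"older's inequality gives $\int z^{b-1}d\mu\le1$. The left side of \eqref{eq:stab} is thus at most $mT/\theta$ for any $\theta>0$, and the calculation above goes through with $\Lambda$ replaced by $1$.
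\end{proof}

\section{Full proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a learner and let $R$ be the supremum in the theorem. Under each of $\PP_0$ and the $\PP_i$, the expected regret against any fixed arm is at most $R$. We regard the learner's internal randomness as part of the history, and we put $\beta=\log(1+M/256)$. We will show that for every $\eps\in(0,1/4]$,
\begin{equation}\label{eq:dich}
R\ge\min\Big\{\frac{AJ\beta}{176\,\eps},\ \frac{\eps T\log(eJ)}{64J}\Big\}.
\end{equation}
The theorem follows on taking $\eps=\frac14\min\{1,\,J\sqrt{A\beta/(T\log(eJ))}\}$.

\paragraph{Finding a poorly observed cell.}
Let $j_t$ be the index of the cell containing $I_t$. If $I_t$ is neutral, set $j_t=\infty$ and $h_{t,\infty}=0$. Comparing the learner with a neutral arm under $\PP_0$ gives
\begin{equation}\label{eq:null}
\eps\,\E_0\sum_{t\le J\tau}h_{t,j_t}\le R .
\end{equation}
For a chain $c$ and an index $j\in[J]$, define
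\[
Y(c,j)=\sum_{t\le j\tau}h_{t,j}^2\,\one\{I_t\text{ is in chain }c\text{ and }j_t\le j\}.
\]
The indicator equals one whenever some arm of cell $j$ in chain $c$ is observed. A round $t\le J\tau$ with $j_t<\infty$ contributes to $\sum_{c,j}Y(c,j)$ the amount
\[
\sum_{j=\max\{j_t,\lceil t/\tau\rceil\}}^Jh_{t,j}^2\le\sum_{l\ge1/h_{t,j_t}}\frac1{l^2}\le2h_{t,j_t},
\]
and the other rounds contribute nothing. By \eqref{eq:null}, $\sum_{c,j}\E_0Y(c,j)\le2R/\eps$. At least $AJ/2$ pairs $(c,j)$ have $j>J/2$, so one of them satisfies
\[
\E_0Y(c,j)\le\frac{4R}{\eps AJ}.
\]
Fix this pair. Write $Y=Y(c,j)$, and let $C$ be the corresponding cell. Put $\sigma=\beta/(22\eps^2)$. If $\E_0Y>\sigma/2$, then $R>AJ\beta/(176\eps)$ and \eqref{eq:dich} holds. Otherwise, by Markov's inequality, the event $\mathcal E=\{Y\le\sigma\}$ has $\PP_0(\mathcal E)\ge1/2$. We assume this from now on.

\paragraph{Truncated likelihood ratios.}
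For $i\in C$ and $t\le j\tau$, let $\lambda_{t,i}$ be the probability of the realized value $\ell_{t,i}$ under $\PP_i$ divided by its probability under $\PP_0$. Let $Y_t$ be the sum of the first $t$ terms of $Y$. Call round $t$ \emph{counted for $i$} if $O_{t,i}=1$ and $Y_t\le\sigma$, and set
\[
Z_i=\prod_{t\le j\tau\text{ counted for }i}\lambda_{t,i}.
\]
Whether round $t$ is counted is determined by $I_1,\dots,I_t$. Under $\PP_0$, given the earlier rounds and $I_t$, the variables $(\lambda_{t,i})_{i\in C}$ are independent with mean one. With $\delta=\eps h_{t,j}\le1/4$, their second moment is
\[
1+\frac{4\delta^2}{1/4-\delta^2}\le\exp(22\,\eps^2h_{t,j}^2).
\]
Thus the partial products of $Z_i$ are martingales, and so are those of $Z_iZ_{i'}$ for $i\ne i'$. The partial products of $\lambda_{t,i}^2\exp(-22\eps^2h_{t,j}^2)$ over counted rounds form a supermartingale. The sum of $h_{t,j}^2$ over the rounds counted for $i$ is at most $\sigma$, so $\E_0Z_i^2\le e^{22\eps^2\sigma}=1+M/256$. In summary, under $\PP_0$ the variables $Z_i-1$ are centered and uncorrelated, and each has variance at most $M/256$. By Jensen's inequality,
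\begin{equation}\label{eq:second}
\E_0\Big|\sum_{i\in C}(Z_i-1)\Big|\le\frac M{16},\qquad
\E_0\Big(\sum_{i\in C}(Z_i-1)^2\Big)^{1/2}\le\frac M{16}.
\end{equation}
On $\mathcal E$ the truncation has no effect. There, $Z_i$ is the likelihood ratio of $\PP_i$ to $\PP_0$ for the learner's history through round $j\tau$.

\paragraph{The learner misses the hidden arm.}
Let $W=\sum_{t\le j\tau}h_{t,j}$. For $i\in C$, let $\mathcal M_i$ be the event that $\sum_{t\le j\tau}h_{t,j}\one\{I_t=i\}>W/2$. At most one of these events occurs, so
\begin{align*}
\sum_{i\in C}Z_i\one_{\mathcal M_i^c}
&=\sum_{i\in C}\one_{\mathcal M_i^c}+\sum_{i\in C}(Z_i-1)-\sum_{i\in C}(Z_i-1)\one_{\mathcal M_i}\\
&\ge M-1-\Big|\sum_{i\in C}(Z_i-1)\Big|-\Big(\sum_{i\in C}(Z_i-1)^2\Big)^{1/2}.
\end{align*}
Multiply by $\one_{\mathcal E}$ and take expectations under $\PP_0$. The events $\mathcal E$ and $\mathcal M_i$ are determined by the history through round $j\tau$. A change of measure, \eqref{eq:second} and $M\ge2$ therefore give
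\[
\sum_{i\in C}\PP_i(\mathcal M_i^c\cap\mathcal E)\ge\frac{M-1}2-\frac M8\ge\frac M8 .
\]
Hence $\PP_i(\mathcal M_i^c)\ge1/8$ for some $i\in C$.

Under $\PP_i$, in each round $t\le j\tau$ the mean loss of every other arm exceeds that of $i$ by at least $\eps h_{t,j}$. In later rounds all losses are equal. It follows that $R\ge\frac18\cdot\frac{\eps W}2$. Finally, $\tau\ge T/(2J)$ and $(j+1)^2\ge(J+3)^2/4\ge3J$, so
\[
W=\tau\sum_{l=1}^j\frac1l\ge\tau\log(j+1)\ge\frac{T\log(eJ)}{4J}.
\]
This proves \eqref{eq:dich}. \qed

\section{Proof of Corollary~\ref{cor:lower}}\label{app:cor2}

Let $N=\lfloor n\rfloor\ge2$ and $\rho=\rho(n,a,T)$. It suffices to find a graph $G_0$ on $N$ arms that does not depend on $T$, has independence number at most $\alpha$, and forces worst-case regret greater than $\rho/50000$.

To see this, split $[d]$ into $N$ blocks of at least $m$ components, one block per arm (a similar reduction appears in \cite{Wen25}). Let $\Sw$ contain one $m$-subset of each block. Give every component the loss of its arm, and draw an edge $i\to j$ whenever $G_0$ has an edge or a self-loop from the arm of $i$ to the arm of $j$. This preserves the independence number and multiplies the regret by $m$. Now delete non-loop edges one at a time. Each deletion raises the independence number by at most one, and deleting all of them raises it to $d$, so we can stop when it equals $\alpha$. Deleting edges cannot help the learner.

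If $n<3$, let $G_0$ be the complete graph on two arms, with losses $(\zeta_t,1-\zeta_t)$ for independent fair bits $\zeta_t$. Averaged over these sequences, the regret is $\frac12\E|\sum_t(2\zeta_t-1)|\ge\sqrt{T/8}$ by Khintchine's inequality. This suffices, since $\rho\le\sqrt{3T}\log(3e)\le4\sqrt T$.

If $n\ge3$, let $A=\min\{\alpha,\lfloor n/3\rfloor\}$, so that $a/6\le A\le a$. Let $G_0$ consist of $A$ chains, each with at least $\kappa=\lfloor n/A\rfloor\ge3$ arms. Note that $\kappa-1\ge(\kappa+1)/2\ge n/(2a)$. With $r=T/(aH)$, put
\[
y=e^{\Lambda-1}=\min\{n/a,\ \max\{1,r\}\},\qquad J=\lfloor y^{1/4}\rfloor,\qquad M=\Big\lfloor\frac{\kappa-1}J\Big\rfloor .
\]
Then $1\le J\le T$ and $JM<\kappa$. We bound the three quantities in Theorem~\ref{thm:lower}.
\begin{itemize}
\item We have $(\kappa-1)/J\ge\frac12(n/a)^{3/4}$. This ratio is also at least $2$, because $\kappa\ge3$ if $J=1$, and $n/a\ge16$ if $J\ge2$. Hence $M\ge2$ and $(n/a)^{3/4}\le4M\le(1+M)^2$. It follows that
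\[
H\le1+\tfrac83\log(1+M)\le4\log(1+M)\le1024\log(1+M/256).
\]
\item Since $J\ge y^{1/4}/2$, we have $\log(eJ)\ge1-\log2+\frac14\log y\ge\Lambda/4$.
\item If $r\le1$, then $T/J=T=\rho$. If $r>1$, then $\Lambda\le1+\log r\le2\sqrt r$, and so $\rho=T\sqrt{\Lambda/r}\le\sqrt2\,Tr^{-1/4}\le\sqrt2\,T/J$.
\end{itemize}
By Theorem~\ref{thm:lower}, the worst-case regret on $G_0$ is at least $\rho/(256\sqrt{6\cdot1024\cdot4})>\rho/50000$. \qed

\section{Graphs with missing self-loops}\label{app:loops}

Consider the multi-armed case with $d\ge2$. Assume only that the graphs are \emph{strongly observable}: every node has a self-loop or is revealed by all other nodes. We show that a variant of \bandix\ has $R_T\le135\,\rho(d,\bar\alpha,T)$. By Corollary~\ref{cor:lower}, the minimax rate of this larger class is then the same. The variant uses the loss-shifting idea of \cite{ZL19,EECC23}.

The proofs in Appendices~\ref{app:upper} and~\ref{app:cor1} of the directed bound use three facts about the estimates and the numbers $o_{t,i}$: the inequalities \eqref{eq:prop}, the inequality $o_{t,i}\ge q_{t,i}$, and \eqref{eq:mass}. The inequalities \eqref{eq:prop} remain true if $o_{t,i}$ is decreased. They are also preserved when two losses and their estimates are averaged. We run the algorithm on surrogate losses $\ell'_t\in[0,1]^d$ and numbers $o'_{t,i}$, defined as follows.

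If no node without a self-loop has $q_{t,j}>1/2$, let $\ell'_t=\ell_t/2$, halve the estimates, and let $o'_{t,i}=o_{t,i}$.

Otherwise there is exactly one such node $j$, and $o_{t,j}=1-q_{t,j}$. Let $\ell'_{t,i}=(\ell_{t,i}+1-\ell_{t,j})/2$ for all $i$. The value $\ell'_{t,j}=1/2$ is known, so we treat it as always observed and put $o'_{t,j}=1$. For $i\ne j$, put $o'_{t,i}=\min\{o_{t,i},o_{t,j}\}$, and if $i\in B_{t,k}$ use the estimate
\[
\hl'_{t,i}=\frac{w_{t,k}}2\Big(\frac{O_{t,i}\,\ell_{t,i}}{1+w_{t,k}o_{t,i}}+\frac{O_{t,j}(1-\ell_{t,j})}{1+w_{t,k}o_{t,j}}\Big).
\]

In both cases \eqref{eq:prop} holds for the primed quantities. A node $i$ with no self-loop and $q_{t,i}\le1/2$ has $o_{t,i}\ge1/2$, and $1-q_{t,j}\ge q_{t,i}$ for $i\ne j$. Hence $o'_{t,i}\ge q_{t,i}$ for all $i$.

Now let $s<1/2$. If $o'_{t,i}\le s$, then either $i$ has a self-loop and $o_{t,i}\le s$, or we are in the second case with $i\ne j$ and $1-q_{t,j}\le s$. Nodes of the first kind have total weight at most $2\alpha_ts$, by Lemma~\ref{lem:graph} applied to the subgraph induced by the nodes with self-loops. Nodes of the second kind have total weight at most $s$. So \eqref{eq:mass} holds with $3\alpha_t/2$ in place of $\alpha_t$, and for $s\ge1/2$ this is trivial.

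The proof of Corollary~\ref{cor:upper} therefore applies with $a'=\min\{3\bar\alpha/2,d\}$. In each round, $\ell'_t$ equals $\ell_t/2$ plus a constant common to all arms, so the true regret is twice the surrogate regret. Since $H$ and $\Lambda$ in \eqref{eq:rate} are nonincreasing in $a$, we conclude that
\[
R_T\le110\,\rho(d,a',T)\le110\sqrt{3/2}\;\rho(d,\bar\alpha,T)\le135\,\rho(d,\bar\alpha,T).
\]

\end{document}
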